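\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BR}{\mathcal{B}_R}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Id}{Id}

\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{Proposition}[thm]{Proposition}
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{Assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Exponential activity estimation across the observability singularities of a persistently excited neural fields model of the visual cortex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of activity in an orientation sensitive model of the primary visual cortex from its spatial average. For this three-dimensional model, Annabi, Pomet, Prandi and Sacchelli designed a hybrid observer that converges exponentially away from untuned states, and only practically otherwise, for smooth inputs that never stop rotating. We construct an explicit observer, without switching, that converges at any prescribed exponential rate along every trajectory. In a prescribed absorbing ball, its error bound is linear in noise and disturbances. We assume that the input is bounded and measurable, that its oriented part does not act without its mean part, and that the oriented part is persistently exciting. The last condition is necessary for fast robust estimation, and the second cannot be omitted. At rates below the inverse synaptic time constant, the result extends to the infinite-dimensional neural field, with small known perturbations of the connectivity and of the stimulus.
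\end{abstract}

\section{Introduction}

Electrodes placed on the cortex record averages over large populations of neurons, whereas sensory information is carried by the spatial pattern of activity. Monitoring and closed-loop stimulation therefore call for algorithms that recover this pattern online, from few and noisy signals.

Neural fields \cite{WC,Amari} are a standard description of such patterns. For the primary visual cortex (V1), the ring model \cite{BY} and its extension to variable selectivity \cite{BBT} reduce to an equation for three variables: the mean potential $v_0$, and a vector $v_{1:2}\in\R^2$ encoding the strength and the angle of orientation tuning. The input likewise has a mean part $I_0$ and an oriented part $I_{1:2}$.

The estimation of this state from $y=v_0$ was first studied by Annabi, Pomet, Prandi and Sacchelli \cite{APPS}. They identified the singular sets $\{v_0=0\}$ and $\{v_{1:2}=0\}$ and designed a hybrid high-gain observer. They assume that $I$ is of class $C^3$, is bounded with its first three derivatives, and satisfies
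\begin{equation}\label{eq:old}
\inf_{t\ge0} I_0(t)>0,\qquad \inf_{t\ge0}|I_{1:2}(t)\wedge\dot I_{1:2}(t)|>0 .
\end{equation}
The first inequality ensures that $v_0$ vanishes at most once. The second forces the stimulus to rotate at all times. Their main result \cite[Theorem 3.12]{APPS} gives tunable exponential convergence if $|v_{1:2}|$ has a known positive lower bound. For other trajectories, it gives an arbitrarily small residual error outside two short time intervals.

The same authors later proposed a homogeneous observer \cite{ASPP}. We have not had access to that text, and so do not compare statements with it. Observers of that type converge in finite time on H\"older triangular forms, with error bounds involving fractional powers of the noise \cite{BPA}. Other designs for neural models require a fully measured population together with dissipativity of the hidden one \cite{BCA1,BCA2}, or the feasibility of a matrix inequality \cite{Annabi}.

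We improve \cite[Theorem 3.12]{APPS} in its conclusion and in its assumptions. Our main result, Theorem~\ref{thm:main}, gives tunable exponential convergence along all trajectories, however often they meet either singular set. For trajectories in a prescribed absorbing ball, it also gives a linear bound with respect to noise and disturbances. The input need only be bounded and measurable. Condition \eqref{eq:old} is replaced by persistent excitation of $I_{1:2}$ and by a domination condition, which holds for every nonnegative stimulus and allows $I_0$ to vanish or change sign. Under domination, persistent excitation is necessary and sufficient for robust estimation at arbitrary rates (Theorem~\ref{thm:nec}). The linear bound then allows us to estimate the full neural field, at any rate below the inverse synaptic time constant, when the connectivity and the stimulus are known and close to those of the reduced model (Theorem~\ref{thm:field}).

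Several ingredients are borrowed. The use of rotational symmetry, and the monotonicity of the mean firing rate in $|v_{1:2}|$, come from \cite{APPS}. Taking a squared norm as an extra coordinate is classical in localization from range measurements \cite{BSO,HS}, where exact excitation conditions are known \cite{Berkane}. We combine a Kalman-like observer \cite{HdL} with a reduced-order observer as in \cite{KCA}. Feeding one observer with a signal reconstructed by another is done in \cite{GSJ,Annabi}. The difficulty specific to our problem is that the norm is not measured. It acts on $\dot y$ through a state-dependent coefficient which changes sign and may vanish on whole intervals. We show that the error on the norm is only forced when the oriented input acts, and that the trajectory must then leave both singular sets, so that this error can be corrected.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} gathers the technical lemmas. Observability and its obstructions are treated in Section~\ref{sec:obs}, and the convergence of the observer in Section~\ref{sec:conv}. The proofs are self-contained.

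\section{Modelisation}\label{sec:model}

\subsection{General model on V1}

We use the setting of \cite{BBT,APPS}, with the synaptic time constant as the unit of time. The cortex is a bounded domain $\hat\Omega\subset\R^2$ with normalized Lebesgue measure $dx$. A point $x$ has a selectivity $r_x\ge0$ and a preferred orientation $\theta_x\in[-\pi/2,\pi/2)$. The pair $(r_x,\theta_x)$ has distribution $P(dr)\,d\theta/\pi$, where $P$ is a compactly supported probability measure, not concentrated at $0$. Thus
\[
\varphi(x)=r_x(\cos2\theta_x,\sin2\theta_x)^\top
\]
is essentially bounded, and its distribution is invariant under $O(2)$. The potential $V(t)\in L^2(\hat\Omega)$ solves
\begin{equation}\label{eq:field0}
\partial_tV=-V+J\sigma(V)+I_{\rm ext},\qquad
JF=J_0\int F\,dx+J_1\varphi^\top\!\int\varphi F\,dx,
\end{equation}
where $J_0\ne0$ and $J_1\in\R$. The measurement is $\int V\,dx$. The following is assumed throughout.

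\begin{Assumption}\label{ass:sigma}
The function $\sigma\in C^3(\R,[-1,1])$ is odd, and $\sigma'$ is positive and strictly decreasing on $[0,+\infty)$.
\end{Assumption}

\begin{remark}
Strict monotonicity of $\sigma'$ is not written in \cite[Assumption 2.1]{APPS}, but it is used in the proof of \cite[Lemma 4.1]{APPS}. Some strictness is needed: if $\sigma$ is linear near $0$, the average of a small solution does not depend on its tuning.
\end{remark}

\subsection{Main model of study}

We write vectors of $\R^3$ as $v=(v_0,v_{1:2})$ and set $\cE v=v_0+\varphi^\top v_{1:2}\in L^2(\hat\Omega)$. If $I_{\rm ext}=\cE I$, the range of $\cE$ is invariant under \eqref{eq:field0}. Restricting to it, and adding an unknown disturbance $d$ and an unknown noise $n$, we obtain
\begin{equation}\label{eq:sys}
\dot v=-v+\Psi(v)+I+d,\qquad y=v_0+n,\qquad
\Psi(v)=\begin{pmatrix}J_0\int\sigma(\cE v)\,dx\\[2pt] J_1\int\varphi\,\sigma(\cE v)\,dx\end{pmatrix}.
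\end{equation}
For $d=0$ and $n=0$, this is the system of \cite{APPS}. The signals $I,d,n$ are measurable on $[0,+\infty)$, with $|I|\le B$ and $d,n$ locally bounded. Solutions are understood in the sense of Carath\'eodory, and are called \emph{undisturbed} if $d=0$.

The map $\Psi$ is bounded and globally Lipschitz, so solutions are unique and global. We fix
\[
R>R^*:=B+\sup|\Psi|,
\]
and let $\BR\subset\R^3$ be the closed ball of radius $R$ centered at $0$. Since $\frac{d}{dt}|v|\le-|v|+R^*+|d|$, this ball is forward invariant when $|d|\le R-R^*$, and every undisturbed solution enters it in finite time.

\paragraph{Notation.}
We abbreviate
\[
w=v_{1:2},\quad s=|w|^2,\quad u=I_{1:2},\quad U(t)=\int_0^tu,\quad U_0(t)=\int_0^tI_0,\quad \nu=|n|+|d|.
\]
For a function $F$ and an interval $E$, we let
\[
\osc_EF=\sup_{t,t'\in E}|F(t)-F(t')|,\qquad \|F\|_{\lambda,t}=\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)}|F(\tau)| .
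\]

\section{Statement of the results}\label{sec:results}

We first introduce the conditions on the input and the observability that they provide. We then present the observer, for the reduced model and for the neural field.

\subsection{Observability}

\begin{Assumption}\label{ass:input}
The input satisfies the following two conditions.
\begin{itemize}
\item[\rm(D)] \emph{Domination.} There is a function $\omega:(0,\infty)\to(0,\infty)$ such that, for every $\eta>0$ and every compact interval $E\subset[0,+\infty)$ of length at most $1$,
\[
\osc_EU\ge\eta\quad\Longrightarrow\quad\osc_EU_0\ge\omega(\eta).
\]
\item[\rm(PE)] \emph{Persistent excitation.} There are $T,\mu>0$ such that, for every $t\ge0$ and every unit vector $\xi\in\R^2$,
\[
\osc_{[t,t+T]}\xi^\top U\ge\mu .
\]
\end{itemize}
\end{Assumption}

We refer to the model and to $R,B,\omega,T,\mu$ as the \emph{data}. Condition (D) says that the oriented input does not act alone. Condition (PE) is the integrated form of persistent excitation, which goes back to \cite{MN}. The next proposition relates them to more familiar conditions.

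\begin{Proposition}\label{prop:inputs}
We have the following.
\begin{enumerate}[(i)]
\item Condition {\rm(D)} holds if $|u|\le\kappa I_0$ for some constant $\kappa\neq0$. In particular, it holds if $\inf I_0>0$, or if the stimulus $\cE I$ is nonnegative. It also holds if $I_0$ is periodic and does not vanish almost everywhere on any interval.
\item If $u$ is uniformly continuous, then {\rm(PE)} holds with window $T$ if and only if there is $\mu'>0$ such that $\int_t^{t+T}uu^\top\succeq\mu'\Id$ for all $t\ge0$.
\item If $I$ is of class $C^2$ with bounded derivatives and satisfies \eqref{eq:old}, then Assumption~\ref{ass:input} holds for every $T>0$, with $\mu$ depending on $T$.
\end{enumerate}
\end{Proposition}

For instance, take two gratings, neither parallel nor orthogonal, flashed periodically in alternation and separated by blanks during which $I=0$. If $I_0$ is a positive constant during the flashes, this input satisfies Assumption~\ref{ass:input}. It violates both inequalities in \eqref{eq:old}.

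Our first result shows that, over a time window, the state is a Lipschitz function of the output. No neighborhood of the singular sets is excluded.

\begin{thm}\label{thm:obs}
Under Assumption~\ref{ass:input}, there are $M>0$ and an integer $m\ge1$, depending only on the data, with the following property. For any $t\ge0$ and any undisturbed solutions $v,\tilde v$ with $v(t),\tilde v(t)\in\BR$,
\[
\max_{[t,t+T]}|\tilde v-v|\le M\max_{0\le j\le m}\bigl|(\tilde v_0-v_0)(t+jT/m)\bigr| .
\]
\end{thm}

\begin{remark}\label{rem:deadbeat}
This gives an estimator that is exact in finite time and has a linear noise gain, by the moving-horizon principle \cite{MM}. Let $v$ be undisturbed, with $v(t)\in\BR$. Choose $\tilde v(t)\in\BR$ minimizing the largest misfit between $\tilde v_0$ and $y$ at the $m+1$ sampling times. The true solution is a competitor, so
$|\tilde v-v|(t+T)\le2M\sup_{[t,t+T]}|n|$.
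This estimator requires a nonconvex minimization, which the observer below avoids.
\end{remark}

Excitation alone is not enough, even if it is imposed on all three components of the input.

\begin{Proposition}\label{prop:counter}
There is a bounded continuous input such that
\[
\inf\bigl\{\osc_{[t,t+1]}\xi^\top(U_0,U):\ t\ge0,\ \xi\in\R^3,\ |\xi|=1\bigr\}>0,
\]
and for which two distinct undisturbed solutions have the same component $v_0$ on $[0,+\infty)$.
\end{Proposition}

Two solutions cannot approach each other at a rate exceeding the Lipschitz constant of the dynamics. Hence (D) cannot be deleted from Theorem~\ref{thm:obs}, nor from Theorem~\ref{thm:main} below.

\subsection{Observer design}

For $p\in\R$ and $s\ge0$, define
\[
G(p,s)=\int\sigma(p+\sqrt s\,\varphi_1)\,dx,\qquad
a(p,s)=-1+J_1\int_0^1\!\!\int\varphi_1^2\,\sigma'(p+\tau\sqrt s\,\varphi_1)\,dx\,d\tau .
\]
By Lemma~\ref{lem:G}, these functions are $C^1$ up to $s=0$. The same lemma shows that, in terms of $z=(s,w)\in\R^3$, system \eqref{eq:sys} gives
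\begin{equation}\label{eq:lift}
\begin{aligned}
\dot v_0&=-v_0+J_0G(v_0,s)+I_0+d_0,\\
\dot z&=\bigl(a(v_0,s)\Id+N\bigr)z+\begin{pmatrix}a(v_0,s)s\\u\end{pmatrix}+\begin{pmatrix}2w^\top d_{1:2}\\d_{1:2}\end{pmatrix},
\qquad N(t)=\begin{pmatrix}0&2u(t)^\top\\0&0_{2\times2}\end{pmatrix}.
\end{aligned}
\end{equation}
In contrast with polar coordinates, these equations are regular at $w=0$.

The observer has a state $(\zeta,\hat z)\in\R\times\R^3$ and two gains $k,l\ge1$. Let $C=(1,0,0)$, let $\operatorname{proj}_A$ denote the projection on an interval $A$, and set
\[
\bar y=\operatorname{proj}_{[-R,R]}y,\qquad
\hat s=\zeta-\frac{l\,\bar y^2}{2J_0},\qquad
\bar s=\operatorname{proj}_{[0,R^2]}\hat s,\qquad
\hat a=a(\bar y,\bar s).
\]
The estimate is $\hat v=(\bar y,\hat z_{1:2})$, where
\begin{equation}\label{eq:observer}
\left\{
\begin{aligned}
\dot\zeta&=2\hat a\bar s+2u^\top\hat z_{1:2}+l\Bigl(\bar y\,G(\bar y,\bar s)+\frac{\bar y(I_0-\bar y)}{J_0}+\bar s-\hat s\Bigr),\\
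\dot{\hat z}&=(\hat a\Id+N)\hat z+\begin{pmatrix}\hat a\bar s\\u\end{pmatrix}+Q^{-1}C^\top(\bar s-\hat z_0),\\
\dot Q&=-kQ-N^\top Q-QN+C^\top C,\qquad Q(0)=\Id .
\end{aligned}\right.
\end{equation}
The first equation estimates $s$, and the second uses this estimate as a measurement. The symmetric matrix $Q$ depends only on the input, and is positive definite by \eqref{eq:Qformula} below. The first two right-hand sides are locally Lipschitz in $(\zeta,\hat z)$, with linear growth. Solutions of \eqref{eq:observer} are therefore unique and global.

We measure the initial error by
\[
D_0=|\hat z(0)-z(0)|+|\hat s(0)-s(0)| .
\]
Given a guess $\hat w\in\R^2$, the choice $\hat z_{1:2}(0)=\hat w$ and $\hat s(0)=\hat z_0(0)=\min\{|\hat w|^2,R^2\}$ yields $D_0\le(1+4R)|\hat w-w(0)|$. We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass:input} holds, and let $\lambda>0$. There is $k^*$, and for each $k\ge k^*$ there is $l^*$, such that the following holds for all $l\ge l^*$ and all $(\zeta(0),\hat z(0))\in\R^4$.
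\begin{enumerate}[(i)]
\item For all $d,n$ and every solution $v$ of \eqref{eq:sys} that stays in $\BR$,
\begin{align}
|\hat v(t)-v(t)|&\le MD_0+M\|\nu\|_{\lambda,t}, && 0\le t\le T,\label{eq:main1}\\
|\hat v(t)-v(t)|&\le e^{-\lambda t}D_0+M\|\nu\|_{\lambda,t}, && t\ge T.\label{eq:main2}
\end{align}
\item If $d=0$ and $n=0$, then $e^{\lambda t}|\hat v(t)-v(t)|$ is bounded for every $v(0)\in\R^3$.
\end{enumerate}
Apart from the data, $k^*$ depends only on $\lambda$, $l^*$ only on $k$, and $M$ only on $k$ and $l$.
\end{thm}

The converse holds for estimators of any kind, and does not use (D). Let
\[
\lambda_0=\max\Bigl\{0,\,-\min_{v\in\BR}a(v_0,|v_{1:2}|^2)\Bigr\}.
\]
In the biological case $J_1>0$ we have $a>-1$, and hence $\lambda_0<1$.

\begin{thm}\label{thm:nec}
Let $I$ be any measurable input with $|I|\le B$, and let $\lambda>\lambda_0$. Suppose that there are $M>0$ and a map $y(\cdot)\mapsto\hat v(\cdot)$ such that
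\begin{equation}\label{eq:robust}
|\hat v(t)-v(t)|\le M\bigl(e^{-\lambda t}+\|\nu\|_{\lambda,t}\bigr),\qquad t\ge0,
\end{equation}
for all $d,n$ and all solutions of \eqref{eq:sys} that stay in $\BR$. Then {\rm(PE)} holds for some $T,\mu>0$.
\end{thm}

These results compare with \cite[Theorem 3.12]{APPS} as follows.
\begin{itemize}
\item Every input allowed there is allowed here, by Proposition~\ref{prop:inputs}. Exponential convergence no longer requires a lower bound on $|v_{1:2}|$.
\item For those inputs, $T$ can be any positive number. Without noise or disturbance, and for bounded $D_0$, estimate \eqref{eq:main2} with large $\lambda$ gives any accuracy from any positive time on. There is no residual error, and no second transient when $v_0$ crosses zero.
\item Under (D) there is a dichotomy. If (PE) holds, then \eqref{eq:observer}, started from $\hat z(0)=0$ and $\hat s(0)=0$, can be tuned to satisfy \eqref{eq:robust} for any $\lambda$. If (PE) fails, no estimator satisfies \eqref{eq:robust} for any $\lambda>\lambda_0$.
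\item The observer uses no derivative of the input and inverts no nonlinear map. The price is the linear equation for $Q$, which has six scalar components. As in \cite{APPS}, peaking may occur during the initial transient. We do not optimize the gains or the constant $M$.
\end{itemize}

\subsection{Estimation of the neural field}

We now allow initial conditions outside the range of $\cE$, and perturbations that break both the symmetry and the finite rank of $J$. Let $\cP=(\cE^*\cE)^{-1}\cE^*$, so that $\Pi=\Id-\cE\cP$ is the orthogonal projection on $(\operatorname{range}\cE)^\perp$. Consider
\begin{equation}\label{eq:field}
\partial_tV=-V+(J+\tilde J)\sigma(V)+\cE I+I^\perp,\qquad y=\int V\,dx+n .
\end{equation}
Here $\tilde J$ is a known bounded operator on $L^2(\hat\Omega)$, and $I^\perp$ is a known measurable function with values in the range of $\Pi$. Define
\[
\Delta(v,W)=\cP(J+\tilde J)\sigma(\cE v+W)-\Psi(v).
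\]
We run \eqref{eq:observer} with $I$ replaced everywhere, including in $N$, by $I'=I+\Delta(\hat v,\hat W)$, where
\begin{equation}\label{eq:What}
\partial_t\hat W=-\hat W+\Pi\tilde J\sigma(\hat V)+I^\perp,\qquad \hat W(0)=0,\qquad \hat V=\cE\hat v+\hat W .
\end{equation}

\begin{thm}\label{thm:field}
Suppose that $I$ satisfies Assumption~\ref{ass:input}. Let $R>B+\|\cP\|(\|J\|+1)$ and $0<\lambda<1$. There are gains $k,l$ and constants $\epsilon,M>0$ with the following property. If $\|\tilde J\|\le\epsilon$ and $\sup_t\|I^\perp(t)\|_{L^2}\le\epsilon$, then for every solution of \eqref{eq:field} with $|\cP V(0)|\le R$, the observer is globally defined and
\[
\|\hat V(t)-V(t)\|_{L^2}\le M\Bigl(e^{-\lambda t}\bigl(D_0+\|\Pi V(0)\|_{L^2}\bigr)+\|n\|_{\lambda,t}\Bigr),\qquad t\ge0,
\]
where $D_0$ is computed with $v=\cP V$.
\end{thm}

Neither $J$ nor $\Pi V(0)$ has to be small. If $\tilde J=0$ and $I^\perp=0$, then $\hat W=0$ and $I'=I$, so the finite-dimensional observer \eqref{eq:observer} estimates the whole field.

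\section{Technical preliminaries}\label{sec:prelim}

In the proofs, $K\ge1$ denotes a constant that depends only on the data and may change from line to line, and $O(F)$ denotes a quantity bounded by $K|F|$. Any further dependence is shown by subscripts. In particular, $K$ never depends on the gains.

We will use the following consequence of integration by parts. If $F:E\to\R^2$ is absolutely continuous on a compact interval, then
\begin{equation}\label{eq:ibp}
\Bigl|\int_Eu^\top F\Bigr|\le\osc_EU\,\Bigl(\max_E|F|+\int_E|\dot F|\Bigr).
\end{equation}

The first lemma adapts \cite[Lemma 4.1]{APPS} to the variable $s$.

\begin{Lemma}\label{lem:G}
The functions $G$ and $a$ have the following properties.
\begin{enumerate}[(i)]
\item They are $C^1$ on $\R\times[0,\infty)$, $a$ is bounded, and $|G(p,s)|\le\sigma'(0)|p|$.
\item For $v=(v_0,w)$, we have $-v+\Psi(v)=\bigl(-v_0+J_0G(v_0,|w|^2),\ a(v_0,|w|^2)w\bigr)$.
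\item There is a continuous function $g\ge0$ on $\R\times[0,\infty)^2$ such that
\[
p\,\bigl(G(p,s')-G(p,s)\bigr)=-g(p,s,s')\,(s'-s),
\]
and $g(p,s,s')>0$ whenever $p\ne0$ and $s>0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $F(p,\rho)$ be either of the expressions defining $G$ and $a$, with $\sqrt s$ replaced by $\rho\in\R$. It is $C^2$, and it is even in $\rho$ because $\varphi_1$ has a symmetric distribution. Therefore
\[
\partial_s\bigl[F(p,\sqrt s)\bigr]=\frac12\int_0^1\partial_\rho^2F(p,\tau\sqrt s)\,d\tau,
\]
which extends continuously to $s=0$. Oddness of $\sigma$ gives $G(0,s)=0$. The bounds in (i) then follow from $0<\sigma'\le\sigma'(0)$.

Write $w=\rho\xi$ with $|\xi|=1$. By $O(2)$ invariance, $\int\sigma(\cE v)\,dx=G(v_0,\rho^2)$ and
\[
\int\varphi\,\sigma(\cE v)\,dx=\xi\int\varphi_1\bigl(\sigma(v_0+\rho\varphi_1)-\sigma(v_0)\bigr)dx
=w\int_0^1\!\!\int\varphi_1^2\sigma'(v_0+\tau\rho\varphi_1)\,dx\,d\tau .
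\]
This proves (ii). For $\rho>0$, symmetry also gives
\[
\partial_sG(p,\rho^2)=\frac1{4\rho}\int|\varphi_1|\,\bigl(\sigma'(p+\rho|\varphi_1|)-\sigma'(p-\rho|\varphi_1|)\bigr)dx .
\]
Since $\sigma'$ is even and strictly decreasing on $[0,\infty)$, we obtain $p\,\partial_sG(p,s)<0$ for $p\ne0$ and $s>0$. Point (iii) follows with $g(p,s,s')=-p\int_0^1\partial_sG(p,s+\tau(s'-s))\,d\tau$.
\end{proof}

By compactness, for $0<\delta\le R$ there is $\gamma_\delta\in(0,1]$ such that
\begin{equation}\label{eq:gammadelta}
g(p,s,s')\ge\gamma_\delta\qquad\text{if}\quad \delta\le|p|\le R,\quad \delta^2\le s\le R^2,\quad 0\le s'\le R^2 .
\end{equation}

The next lemma is the only place where (D) is used. It shows that, whenever the oriented input acts, the trajectory spends some time away from both singular sets at once.

\begin{Lemma}\label{lem:visible}
Assume {\rm(D)}. For every $\varepsilon>0$ there is $\delta\in(0,R]$, depending only on $\varepsilon$ and the data, with the following property. Let $E$ be a compact interval of length at most $T$ with $\osc_EU\ge\varepsilon$. Let $v$ be a solution with $v\in\BR$ and $|d|\le\delta$ on $E$. Then $E$ contains an interval of length $\delta$ on which $|v_0|\ge\delta$ and $|w|\ge\delta$.
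\end{Lemma}

\begin{proof}
Let $L=1+\sup|a|+|J_0|\sigma'(0)$. By Lemma~\ref{lem:G}, on $E$ we have
\begin{equation}\label{eq:drift}
|\dot w-u|\le L|w|+\delta,\qquad|\dot v_0-I_0|\le L|v_0|+\delta .
\end{equation}
Set $m=\lceil6LT\rceil$, $\eta=\varepsilon/(8m)$, and
\[
\delta=\min\Bigl\{1,\ R,\ \frac\varepsilon B,\ \frac{\min\{\eta,\omega(\eta)/3\}}{2R+2}\Bigr\}.
\]
Cut $E$ into $m$ equal pieces. Their length is at most $1/(6L)$, and one of them, $E_1$, satisfies $\osc_{E_1}U\ge8\eta$.

We claim that $E_1$ contains a compact interval $E_2$ such that $|w|\ge\eta$ on $E_2$ and $\osc_{E_2}U\ge\eta$. By \eqref{eq:drift}, the oscillation of $w-U$ is at most $\eta$ on every subinterval of $E_1$ where $|w|\le3\eta$. So $|w|$ exceeds $3\eta$ somewhere in $E_1$, since otherwise $\osc_{E_1}U\le7\eta$. If $|w|\ge\eta$ on $E_1$, take $E_2=E_1$. If not, there is a subinterval $E_2$ on which $\eta\le|w|\le3\eta$ and both values are attained. Then $\osc_{E_2}U\ge2\eta-\eta$, which proves the claim.

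By (D) and \eqref{eq:drift},
\[
\omega(\eta)\le\osc_{E_2}U_0\le\Bigl(2+\frac16\Bigr)\max_{E_2}|v_0|+\frac{\omega(\eta)}6 .
\]
Hence there is a time in $E$ at which $|v_0|\ge\omega(\eta)/3$ and $|w|\ge\eta$. The length of $E$ is at least $\varepsilon/B\ge\delta$, and $|\dot v|\le2R+1$ on $E$. Any subinterval of $E$ of length $\delta$ containing this time has the required property.
\end{proof}

We turn to the consequences of (PE). Since $N(t)N(t')=0$, the transition matrix of $N$ is $\Phi(\tau,t)=\Id+\int_t^\tau N$. It satisfies $|\Phi(\tau,t)|\le1+2B|t-\tau|$, and differentiation shows that
\begin{equation}\label{eq:Qformula}
Q(t)=e^{-kt}\Phi(0,t)^\top\Phi(0,t)+\int_0^te^{-k(t-\tau)}\Phi(\tau,t)^\top C^\top C\,\Phi(\tau,t)\,d\tau .
\end{equation}
Under (PE), let $t_1$ and $t_2$ be the first times $t$ at which $\osc_{[0,t]}U$ equals $\mu/4$ and $\mu/2$, respectively. Then
\begin{equation}\label{eq:t12}
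t_1+h\le t_2\le T,\qquad h:=\frac{\mu}{4B}.
\end{equation}

\begin{Lemma}\label{lem:gram}
Assume {\rm(PE)}.
\begin{enumerate}[(i)]
\item Let $E$ be a compact interval such that $\osc_E\xi^\top U\ge\mu/2$ for all unit vectors $\xi$. Then $|X|^2\le K\int_E|C\Phi(\tau,t)X|^2d\tau$ for all $t\in E$ and $X\in\R^3$.
\item For all $k\ge1$ and $t\ge0$, we have $|Q(t)|\le K$ and $|Q(t)^{-1}|\le Ke^{kT}$.
\item For all $k\ge1$ and $t\ge T$, we have $|Q(t)^{-1}|\le Ke^{k\min\{t-t_2,\,T\}}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $|X|=1$ and $\psi(\tau)=C\Phi(\tau,t)X=X_0+2(U(\tau)-U(t))^\top X_{1:2}$. Then $\psi(t)=X_0$ and $\osc_E\psi\ge\mu|X_{1:2}|$, so that $\max_E|\psi|\ge\alpha:=\min\{1/2,\mu/4\}$. The function $\psi$ is $2B$-Lipschitz, and $E$ has length at least $\mu/(2B)$. Thus $|\psi|\ge\alpha/2$ on a subinterval of length $\alpha/(4B)$, which proves (i).

For $t\ge T$, the interval $E=[\max\{t_2,t-T\},t]$ satisfies the hypothesis of (i). Indeed, removing $[0,t_2)$ from $[t-T,t]$ lowers the oscillation of $\xi^\top U$ by at most $\mu/2$. Keeping only the integral over $E$ in \eqref{eq:Qformula} gives (iii), and hence the bound on $Q^{-1}$ in (ii) for $t\ge T$. For $t\le T$, the first term of \eqref{eq:Qformula} is at least $e^{-kT}(1+2BT)^{-2}\Id$. Finally, $|Q|\le K$ follows from $k\ge1$ and the bound on $\Phi$.
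\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inputs}]
If $|u|\le\kappa I_0$, then $\osc_EU\le\kappa\int_EI_0\le|\kappa|\osc_EU_0$, which gives (D). A nonnegative stimulus satisfies $I_0\ge(\max\operatorname{supp}P)\,|u|$. In the periodic case, $\osc_EU\ge\eta$ forces $E$ to have length at least $\eta/B$. The function $t\mapsto\osc_{[t,t+\eta/B]}U_0$ is continuous, periodic and positive, and we take its minimum as $\omega(\eta)$. This proves (i).

Under (PE), the Cauchy--Schwarz inequality gives $\mu^2\le T\int_t^{t+T}(\xi^\top u)^2$. Conversely, if this integral is at least $\mu'$, then $|\xi^\top u|\ge\sqrt{\mu'/T}$ at some point of the window. By uniform continuity, $\xi^\top u$ keeps its sign and half of this size on a subinterval of fixed length. This proves (ii).

In (iii), condition (D) follows from (i). If (PE) failed for some $T$, then by (ii) there would be unit vectors $\xi_j$ and times $\tau_j$ such that $\psi_j=\xi_j^\top u(\tau_j+\cdot)$ tends to $0$ in $L^2(0,T)$. This sequence is bounded in $C^2$, so it tends to $0$ in $C^1$ by the Arzel\`a--Ascoli theorem. Since
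\[
|u\wedge\dot u|(\tau_j)\le|\psi_j(0)|\sup|\dot u|+B|\dot\psi_j(0)|,
\]
this contradicts \eqref{eq:old}.
\end{proof}

\section{The observability estimate and its obstructions}\label{sec:obs}

\subsection{Lipschitz observability}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Let $z,\tilde z$ correspond to $v,\tilde v$, and set $e=\tilde z-z$, so that $e_0=\tilde s-s$. Let $Y$, $S$ and $Z$ be the maxima over $[t,t+T]$ of $|\tilde v_0-v_0|$, $|e_0|$ and $|e|$, respectively. With $\tilde a=a(\tilde v_0,\tilde s)$, equation \eqref{eq:lift} gives
\begin{equation}\label{eq:diff}
\dot e=(\tilde a\Id+N)e+O(|e_0|+Y).
\end{equation}

\emph{Step 1. From $s$ to the state.}
Choose $t_*$ with $|e(t_*)|=Z$. By variation of constants,
\[
e(\tau)=\exp\Bigl(\int_{t_*}^\tau\tilde a\Bigr)\Phi(\tau,t_*)e(t_*)+O(S+Y),\qquad\tau\in[t,t+T].
\]
The first component yields $|C\Phi(\tau,t_*)e(t_*)|\le K(S+Y)$. By Lemma~\ref{lem:gram}(i),
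\begin{equation}\label{eq:ZS}
Z\le K(S+Y).
\end{equation}

\emph{Step 2. From the output to $s$.}
Let $0<\varepsilon\le\mu$. By (PE) and continuity, every point of $[t,t+T]$ lies in a compact subinterval $E$ with $\osc_EU=\varepsilon$. Let $E'\subset E$ be the interval of length $\delta$ given by Lemma~\ref{lem:visible}. We integrate over $E'$ the identity
\[
\tfrac{d}{d\tau}(\tilde v_0-v_0)=J_0\bigl(G(v_0,\tilde s)-G(v_0,s)\bigr)+O(Y).
\]
By the mean value theorem, $|G(v_0,\tilde s)-G(v_0,s)|\le KY/\delta$ at some time $\tau'\in E'$. Lemma~\ref{lem:G}(iii) and \eqref{eq:gammadelta} then give $|e_0(\tau')|\le K_\varepsilon Y$.

The first component of \eqref{eq:diff} reads $\dot e_0=2u^\top e_{1:2}+O(|e_0|+Y)$. By \eqref{eq:ibp} and \eqref{eq:diff}, the integral of $u^\top e_{1:2}$ over any subinterval of $E$ is $O(\varepsilon(Z+Y))$. We apply Gr\"onwall's lemma forward and backward from $\tau'$ to bound $e_0$ on $E$. Since such intervals cover the window,
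\[
S\le K\varepsilon Z+K_\varepsilon Y .
\]
Inserting this in \eqref{eq:ZS} and fixing $\varepsilon$ small, we find $Z\le KY$. Hence $|\tilde v-v|\le KY$ on the window.

\emph{Step 3. Sampling.}
By the last bound and \eqref{eq:sys}, the function $\tilde v_0-v_0$ is $KY$-Lipschitz on the window. If $m\ge KT$, its modulus is therefore at least $Y/2$ at one of the sampling times. This concludes the proof.
\end{proof}

\subsection{The role of the two conditions}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\psi^1:\R\to\R^3$ be smooth and $1$-periodic, with three nonzero components having disjoint supports. Set $\psi=A\psi^1$, with $A>0$ to be chosen. For $\chi\in\R^2$, write $v^\pm=\psi\pm(0,\chi)$, and let $\chi$ solve
\[
\dot\chi=-\chi+\tfrac12\bigl(\Psi(v^+)-\Psi(v^-)\bigr)_{1:2},\qquad\chi(0)\ne0 .
\]
At each time, $\psi_0=0$ or $\psi_{1:2}=0$. In the first case $\Psi_0(v^\pm)=0$, and in the second $|v_{1:2}^+|=|v_{1:2}^-|$. Thus $\Psi_0(v^+)=\Psi_0(v^-)$ at all times. It follows that $v^+$ and $v^-$ are undisturbed solutions for the bounded continuous input
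\[
I=\dot\psi+\psi-\tfrac12\bigl(\Psi(v^+)+\Psi(v^-)\bigr).
\]
They are distinct, and both have first component $\psi_0$.

For a unit vector $\xi\in\R^3$, the function $\xi^\top\psi^1$ is periodic and nonzero, so $\xi^\top(\dot\psi^1+\psi^1)$ is not identically zero. By periodicity and compactness, the oscillation of its primitive over $[t,t+1]$ has a lower bound $c>0$ independent of $t$ and $\xi$. Therefore $\osc_{[t,t+1]}\xi^\top(U_0,U)\ge Ac-\sup|\Psi|$, which is positive for large $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Suppose that (PE) fails. For all $T,\mu>0$, there are then $t_0\ge0$ and a unit vector $\xi$ such that $\osc_{[t_0,t_0+T]}\xi^\top U<\mu$. In this proof, $K_T$ depends only on $T$, $R$ and the model.

Define $v^\pm=(0,\pm R\xi)$ on $[0,t_0]$, and continue them as undisturbed solutions. They stay in $\BR$. They solve \eqref{eq:sys} with disturbances that are bounded by $2R$ on $[0,t_0]$ and vanish afterwards.

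Let $\Sigma$ be the orthogonal reflection of $\R^3$ that reverses $(0,\xi)$. It commutes with $\Psi$, and $I-\Sigma I=2(\xi^\top u)(0,\xi)$. Since $v^-=\Sigma v^+$ on $[0,t_0]$, the integral form of Gr\"onwall's lemma gives
\begin{equation}\label{eq:mirror}
|v^--\Sigma v^+|\le K_T\mu\quad\text{on }[0,t_0+T].
\end{equation}
After $t_0$, the function $\psi=\xi^\top v^+_{1:2}$ satisfies $\dot\psi=a\psi+\xi^\top u$, where $a$ is evaluated along $v^+$ and is at least $-\lambda_0$. Variation of constants and integration by parts yield $\psi(t_0+T)\ge Re^{-\lambda_0T}-K_T\mu$. As $|v^+-\Sigma v^+|=2|\psi|$, we obtain
\[
|v^+-v^-|(t_0+T)\ge2Re^{-\lambda_0T}-K_T\mu .
\]
The measurement $y=v_0^+$ is produced by $v^+$ with $n=0$, and by $v^-$ with $n=v_0^+-v_0^-$. By \eqref{eq:mirror}, this noise is bounded by $K_T\mu$ on $[0,t_0+T]$. Applying \eqref{eq:robust} to both solutions at time $t_0+T$ gives
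\[
2Re^{-\lambda_0T}\le2M(1+2R)e^{-\lambda T}+(1+M)K_T\mu .
\]
Letting $\mu\to0$ and then $T\to\infty$ contradicts $\lambda>\lambda_0$.
\end{proof}

\section{Observer convergence}\label{sec:conv}

\subsection{The reduced model}

The proof is a small-gain argument. The error on $s$ drives the error on $z$ with a gain that does not depend on $l$. The gain in the opposite direction can be made arbitrarily small by increasing $l$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_0=1+\sup|a|+2B$, take $k>k_0$, and set $\Lambda=k-k_0$. Suppose first that $v$ stays in $\BR$. We introduce the errors
\[
e=\hat z-z,\qquad q=\zeta-\frac{l\,v_0^2}{2J_0}-s .
\]
Both are locally absolutely continuous. Since $|\bar y-v_0|\le|n|$ and $s\in[0,R^2]$,
\begin{equation}\label{eq:shat}
\hat s=s+q+O(l\nu),\qquad|\bar s-s|\le|q|+Kl\nu .
\end{equation}
We fix an arbitrary horizon $t_f$ and write $[F]=\sup_{0\le\tau\le t_f}e^{\Lambda\tau}|F(\tau)|$. No constant below depends on $t_f$.

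\medskip
\emph{Step 1. The error on $z$.}
By \eqref{eq:lift}, \eqref{eq:observer} and \eqref{eq:shat},
\[
\dot e=(\hat a\Id+N-Q^{-1}C^\top C)e+Q^{-1}C^\top(\bar s-s)+\varrho,
\]
where, with $a=a(v_0,s)$,
\[
\varrho=(\hat a-a)z+\begin{pmatrix}\hat a\bar s-as-2w^\top d_{1:2}\\-d_{1:2}\end{pmatrix}=O(|q|+l\nu).
\]
Using the equation for $Q$, we find that $\chi=Qe$ satisfies
\[
\dot\chi=\bigl((\hat a-k)\Id-N^\top\bigr)\chi+C^\top(\bar s-s)+Q\varrho .
\]
As $|Q|\le K$, this implies $\frac d{dt}|\chi|\le-(\Lambda+1)|\chi|+K(|q|+l\nu)$ almost everywhere. Hence
\begin{equation}\label{eq:chi}
[\chi]\le K\bigl(|e(0)|+[q]+l[\nu]\bigr).
\end{equation}
The bound on $Q^{-1}$ in Lemma~\ref{lem:gram}(ii) then gives
\begin{equation}\label{eq:e}
[e]\le K_k\bigl(|e(0)|+[q]+l[\nu]\bigr),\qquad|\dot e|\le K_k\bigl(|e|+|q|+l\nu\bigr).
\end{equation}

\medskip
\emph{Step 2. The error on $s$.}
Let $s'=\operatorname{proj}_{[0,R^2]}(s+q)$. Then $s'=s+\kappa q$ for some $\kappa(t)\in[0,1]$, where we take $\kappa=1$ if $q=0$. By \eqref{eq:shat}, replacing $(\bar y,\hat s,\bar s)$ by $(v_0,s+q,s')$ in the equation for $\zeta$ changes its right-hand side by $O(l^2\nu)$. Together with \eqref{eq:lift}, this gives
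\begin{align*}
\dot q={}&2a(v_0,s')s'-2a(v_0,s)s+2u^\top e_{1:2}\\
&+l\Bigl(v_0\bigl(G(v_0,s')-G(v_0,s)\bigr)+s'-s-q\Bigr)+O(l^2\nu).
\end{align*}
By Lemma~\ref{lem:G}, we can rewrite this as
\begin{equation}\label{eq:q}
\dot q=(b-l\gamma)q+2u^\top e_{1:2}+O(l^2\nu),\qquad\gamma=\kappa\,g(v_0,s,s')+1-\kappa\ge0,
\end{equation}
with $b$ measurable and $|b|\le K$. From \eqref{eq:gammadelta} and $\kappa|q|\le R^2$, we have
\begin{equation}\label{eq:gamma}
\gamma\ge\gamma_\delta\ \text{ if }|v_0|\ge\delta\text{ and }|w|\ge\delta,\qquad\qquad\gamma\ge\tfrac12\ \text{ if }|q|\ge2R^2 .
\end{equation}

Let $E_t=[\max\{0,t-T\},t]$. We claim that, for every $\beta>0$, there is $l^*=l^*(k,\beta)$ such that for all $l\ge l^*$ and $t\ge0$,
\begin{equation}\label{eq:claim}
|q(t)|\le K|q(0)|\,\mathbf 1_{\{t\le t_1\}}+\beta\max_{E_t}\bigl(|e|+|q|\bigr)+K_{k,l,\beta}\sup_{E_t}\nu .
\end{equation}

Fix $t$, and set $\phi(\tau)=\exp\int_\tau^t(b-l\gamma)$ for $\tau\in E_t$. Since $\gamma\ge0$, we have $0<\phi\le K$ and $\dot\phi=(l\gamma-b)\phi\ge-K$. Thus $|\dot\phi|\le\dot\phi+2K$, and so $\int_{E_t}|\dot\phi|\le K$ \emph{uniformly in $l$}.

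Let $0<\varepsilon\le\mu/4$, and let $t'\in E_t$ be any time with $\osc_{[t',t]}U\le\varepsilon$. We apply variation of constants to \eqref{eq:q} on $[t',t]$, and estimate the term containing $u$ by \eqref{eq:ibp} with $F=2\phi\,e_{1:2}$. Using the bound on $\dot e$ in \eqref{eq:e}, we obtain
\begin{equation}\label{eq:voc}
|q(t)|\le\phi(t')|q(t')|+K_k\,\varepsilon\max_{E_t}\bigl(|e|+|q|\bigr)+K_{k,l}\sup_{E_t}\nu .
\end{equation}
Fix $\varepsilon$ so that $K_k\varepsilon\le\beta/2$, and let $\delta$ be given by Lemma~\ref{lem:visible}. Neither number depends on $l$ or $t$. It remains to choose $t'$.

If $\osc_{[0,t]}U<\varepsilon$, then $t\le t_1\le T$, and $t'=0$ gives \eqref{eq:claim}. Otherwise $\osc_{E_t}U\ge\varepsilon$; for $t\ge T$ this follows from (PE). There is then an interval $E=[t'',t]\subset E_t$ with $\osc_EU=\varepsilon$, and its length is at least $\varepsilon/B$. We distinguish two cases.
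\begin{itemize}
\item Suppose that $|d|\le\delta$ on all of $E$, or that $|q|\ge2R^2$ on all of $E$. By Lemma~\ref{lem:visible} and \eqref{eq:gamma},
\[
\int_E\gamma\ge\gamma_*:=\min\Bigl\{\delta\gamma_\delta,\frac{\varepsilon}{2B}\Bigr\}.
\]
Hence $\phi(t'')\le Ke^{-l\gamma_*}$. We choose $l^*\ge1$ so that this is at most $\beta/2$ for $l\ge l^*$, and take $t'=t''$.
\item Otherwise, $\sup_E\nu>\delta$, and there is $t'\in E$ with $|q(t')|<2R^2$. For this $t'$, we have $\phi(t')|q(t')|\le K\delta^{-1}\sup_E\nu$.
\end{itemize}
In both cases, \eqref{eq:voc} implies \eqref{eq:claim}.

\medskip
\emph{Step 3. Closing the loop.}
Multiplying \eqref{eq:claim} by $e^{\Lambda t}$ and taking the supremum over $[0,t_f]$, we get
\[
[q]\le Ke^{\Lambda t_1}|q(0)|+\beta e^{\Lambda T}\bigl([e]+[q]\bigr)+K_{k,l,\beta}[\nu].
\]
We insert \eqref{eq:e}, and choose $\beta$ so that $\beta e^{\Lambda T}(K_k+1)=1/2$, with $K_k$ the constant in \eqref{eq:e}. This determines $l^*$ in terms of $k$ and the data. Since $[q]$ is finite, we deduce
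\[
[q]\le2Ke^{\Lambda t_1}|q(0)|+|e(0)|+K_{k,l}[\nu].
\]
By \eqref{eq:shat}, $|e(0)|+|q(0)|\le D_0+Kl\nu(0)$. So \eqref{eq:chi} yields $[\chi]\le Ke^{\Lambda t_1}D_0+K_{k,l}[\nu]$. We now take $t_f=t$, and use $e=Q^{-1}\chi$ and $|\hat v-v|\le|e|+|n|$. This gives
\begin{equation}\label{eq:almost}
|\hat v(t)-v(t)|\le K|Q(t)^{-1}|\,e^{-\Lambda(t-t_1)}D_0+K_{k,l}\|\nu\|_{\Lambda,t},\qquad t\ge0 .
\end{equation}

\medskip
\emph{Step 4. Choice of $k$.}
For $t\ge T$, we have by \eqref{eq:t12}
\[
t-t_1-\min\{t-t_2,T\}=\max\{t_2-t_1,\ t-t_1-T\}\ge\max\{h,\ t-2T\}\ge\frac{h\,t}{h+2T}.
\]
By Lemma~\ref{lem:gram}(iii) and $k=\Lambda+k_0$, the coefficient of $D_0$ in \eqref{eq:almost} is then at most $K\exp\bigl(-\Lambda ht/(h+2T)\bigr)$. This constant $K$ does not depend on the gains, so we may set
\[
k^*=k_0+\frac{h+2T}h\Bigl(\lambda+\frac{\log K}T\Bigr).
\]
For $k\ge k^*$, the coefficient is at most $e^{-\lambda t}$ when $t\ge T$. Moreover $\Lambda\ge\lambda$, so $\|\nu\|_{\Lambda,t}\le\|\nu\|_{\lambda,t}$. This proves \eqref{eq:main2}. Estimate \eqref{eq:main1} follows from \eqref{eq:almost} and Lemma~\ref{lem:gram}(ii).

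\medskip
\emph{Step 5. Arbitrary initial states.}
Let $d=0$ and $n=0$. Any solution lies in $\BR$ from some time $t_0$ on, and the observer is bounded on $[0,t_0]$. Assumption~\ref{ass:input} is preserved by forward time shifts. Steps 1--3 use $Q$ only through its differential equation and Lemma~\ref{lem:gram}(ii), which hold at all times. They therefore apply with $t_0$ as the initial time and with the same gains. Thus $e^{\Lambda t}|\hat v(t)-v(t)|$ is bounded, which proves (ii).
\end{proof}

\subsection{The neural field}

Condition (D) is not stable under small perturbations of the input. However, the preceding proof uses it at a single scale, and its conclusion is stable.

\begin{Lemma}\label{lem:stable}
Let $I$ satisfy Assumption~\ref{ass:input}, and let $\lambda>0$. There are gains $k,l$ and constants $\epsilon_0,M_0>0$ with the following property. If \eqref{eq:sys} and \eqref{eq:observer} are both driven by a measurable input $I'$ with $\sup|I'-I|\le\epsilon_0$, then along every solution that stays in $\BR$,
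\[
|\hat v(t)-v(t)|\le M_0\bigl(e^{-\lambda t}D_0+\|\nu\|_{\lambda,t}\bigr),\qquad t\ge0 .
\]
\end{Lemma}

\begin{proof}
If $\epsilon_0\le\min\{1,\mu/(2T)\}$, then $|I'|\le B+1$ and $I'$ satisfies (PE) with $\mu/2$. We follow Steps 1--4 with these constants. They determine $k$, $\beta$ and $\varepsilon$, independently of $I'$ and $\epsilon_0$. The only further ingredient is the conclusion of Lemma~\ref{lem:visible} for $I'$ and this one value of $\varepsilon$.

Let $\delta$ be given by that lemma for $I$ and $\varepsilon/2$, and require also $\epsilon_0\le\min\{\varepsilon/(2T),\delta/2\}$. If the primitive of $I'_{1:2}$ has oscillation at least $\varepsilon$ on an interval $E$ of length at most $T$, then $\osc_EU\ge\varepsilon/2$. A solution with input $I'$ and $|d|\le\delta/2$ is also a solution with input $I$ and disturbance $d+I'-I$, which is bounded by $\delta$. The required conclusion therefore holds with $\delta/2$.
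\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Take $k,l,\epsilon_0,M_0$ from Lemma~\ref{lem:stable}, and let $\epsilon\le1$. Write $V=\cE v+W$, with $v=\cP V$ and $W=\Pi V$. We have $y=v_0+n$, $\Pi J=0$ and $\cP J\sigma(\cE v)=\Psi(v)$. Therefore
\[
\dot v=-v+\Psi(v)+I+\Delta(v,W),\qquad\partial_tW=-W+\Pi\tilde J\sigma(V)+I^\perp .
\]
Since $|\sigma|\le1$, we have $|\Psi+\Delta|\le\|\cP\|(\|J\|+1)$. By the choice of $R$, $v$ stays in $\BR$.

Equation \eqref{eq:What} gives $\|\hat W\|_{L^2}\le2\epsilon$, and so $|I'-I|=|\Delta(\hat v,\hat W)|\le K\epsilon\le\epsilon_0$ for small $\epsilon$. The right-hand side of the coupled observer is locally Lipschitz in its state as long as $Q$ is positive definite. Because $I'$ is bounded, \eqref{eq:Qformula} bounds $Q$ and $Q^{-1}$ on bounded time intervals, and the other equations have linear growth. The observer is therefore globally defined.

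The function $v$ solves \eqref{eq:sys} with input $I'$ and disturbance $d=\Delta(v,W)-\Delta(\hat v,\hat W)$. We claim that
\begin{equation}\label{eq:dbound}
|d|\le K\|\hat W-W\|_{L^2}+\beta(\epsilon)\,|\hat v-v|,\qquad\text{with }\beta(\epsilon)\to0\text{ as }\epsilon\to0 .
\end{equation}
The map $\Delta$ is $K$-Lipschitz in its second argument, so it suffices to bound the Lipschitz constant of $\Delta(\cdot,\hat W)$. The term containing $\tilde J$ contributes at most $K\epsilon$. The remaining term is $X\mapsto\cP J\bigl(\sigma(\cE X+\hat W)-\sigma(\cE X)\bigr)$, whose derivative is bounded by
\[
K\int\bigl|\sigma'(\cE X+\hat W)-\sigma'(\cE X)\bigr|\,dx .
\]
The function $\sigma'$ is continuous and has finite limits at infinity, so it is bounded and uniformly continuous. For every $\eta>0$, it thus satisfies $|\sigma'(p+p')-\sigma'(p)|\le\eta+K_\eta|p'|$ for all $p,p'$. The integral is then at most $\eta+2K_\eta\epsilon$, uniformly in $X$. This proves \eqref{eq:dbound}.

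We now write $[F]=\sup_{0\le\tau\le t}e^{\lambda\tau}|F(\tau)|$, using the $L^2$ norm for fields. Lemma~\ref{lem:stable} with \eqref{eq:dbound}, and variation of constants for $\hat W-W$, give
\begin{align*}
[\hat v-v]&\le M_0\bigl(D_0+[n]+K[\hat W-W]+\beta(\epsilon)[\hat v-v]\bigr),\\
[\hat W-W]&\le\|W(0)\|_{L^2}+\frac{K\epsilon}{1-\lambda}\bigl([\hat v-v]+[\hat W-W]\bigr).
\end{align*}
All these quantities are finite. For $\epsilon$ small enough, independently of $t$, the terms containing $\beta(\epsilon)$ and $\epsilon$ can be absorbed. We obtain
\[
[\hat v-v]+[\hat W-W]\le K_\lambda\bigl(D_0+\|W(0)\|_{L^2}+[n]\bigr).
\]
Since $\hat V-V=\cE(\hat v-v)+\hat W-W$ and $e^{-\lambda t}[n]=\|n\|_{\lambda,t}$, the theorem follows.
\end{proof}

\end{document}
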